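# A Regularization Method with M-Stationary Limits for Mathematical Programs with Symmetric Cone Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Schwartz relaxed scalar complementarity constraints so that, under MPEC-CPLD, KKT points of the relaxed programs accumulate only at M-stationary points. We show that the direct transfer of their scheme to semidefinite or second-order cone complementarity loses this property. We then construct an explicit regularization, with two auxiliary cone variables, that has it for every symmetric cone. The analysis needs one constraint qualification, which follows from the absence of abnormal multipliers and, in the scalar case, from MPEC-CPLD. Under this condition, limits of KKT points are M-stationary, nearby local minimizers of the regularized programs are KKT points for small parameters, and every strict local minimizer is a limit of KKT points satisfying standard LICQ. Neither strict complementarity nor a second-order condition is used. Approximate KKT points are allowed if a scaled feasibility tolerance is met. For semialgebraic constraints, the regularized programs have multipliers without any constraint qualification, except at finitely many values of the relaxation parameter.

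**Key Words:** Complementarity constraints, semidefinite cone, second-order cone, Euclidean Jordan algebra, regularization method, M-stationarity, constraint qualifications.

## 1 Introduction

Let $K$ be a symmetric cone in a Euclidean space $V$. We study the program

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad G(x)\in K,\quad H(x)\in K,\quad \langle G(x),H(x)\rangle=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to V$ are continuously differentiable. For $K=\mathbb R^q_+$ this is the usual MPEC. Other admissible choices are second-order cones, cones of positive semidefinite matrices, and products of these. They arise from frictional contact, rank constraints, and bilevel programs with a conic or robust lower level [4, 17].

Under weak constraint qualifications, local minimizers of (1) are M-stationary. One would like to reach such points by solving a sequence of smooth programs. The closest earlier methods are the following.

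- For $K=\mathbb R^q_+$, the regularization of Scholtes [14] has C-stationary limits. That of Kadrani, Dussault, and Benchakroun [10] has M-stationary limits under MPEC-LICQ.
- Kanzow and Schwartz [11] obtain M-stationary limits under MPEC-CPLD, but need MPEC-LICQ to guarantee multipliers at all local minimizers of their subproblems. Ordinary approximate KKT points lose the M-stationarity [12]. Recent alternatives for scalar complementarity use disjunctive subproblems [13] or Lasry–Lions envelopes [15].
- For nonpolyhedral cones there are smoothing and approximation methods [16, 18]. Their first-order theory gives C-stationarity under a linear independence condition.
- Augmented Lagrangian methods [8, 9] reach M-stationarity by keeping the complementarity set in the subproblems. The general method of [9] projects onto this nonconvex set, and we know of no efficient way to do so for semidefinite complementarity.

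To our knowledge, no regularization for the semidefinite or second-order cone is known to give M-stationary limits from first-order information. We construct one for all symmetric cones. Under the single constraint qualification of Section 2.3, it has these properties:

- limits of KKT points, and of suitably scaled approximate KKT points, are M-stationary (Theorem 4.3);
- for small parameters, nearby local minimizers of the subproblems are KKT points (Theorems 4.5 and 4.6);
- every strict local minimizer of (1) is a limit of KKT points at which the subproblem is locally an ordinary nonlinear program satisfying LICQ (Corollary 4.7).

For $K=\mathbb R^q_+$, all three hold under MPEC-CPLD, so the gap between the two assumptions in [11] disappears. For semialgebraic constraints, multipliers exist with no constraint qualification for all but finitely many values of the relaxation parameter.

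The construction uses three known devices: auxiliary complementary variables [8, 9], smoothing along the central path [5, 16], and a corner with vanishing constraint gradient [11]. The new device is a smoothing parameter that depends on the point. It switches the smoothing off wherever the constraint residual signals a multiplier of the wrong sign.

Section 2 collects the background. Section 3 explains why the scheme of [11] does not transfer and introduces the new one. Section 4 contains the convergence theory, and Section 5 concludes.

For a closed set $S$, we write $T_S$ for the Bouligand tangent cone, $\hat N_S=T_S^\circ$ for the regular normal cone, and $N_S$ for the limiting normal cone, which consists of limits of regular normals at nearby points. The letter $C$ denotes constants that depend only on the rank of $K$.

## 2 Preliminaries

### 2.1 Symmetric Cones

We regard $K$ as the cone of squares of a Euclidean Jordan algebra $(V,\circ)$ of rank $r$, with unit $e$ and inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$. The model case is the space of symmetric matrices with $a\circ b=(ab+ba)/2$. We use the following standard facts [6].

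- Each $a\in V$ has a spectral decomposition $a=\sum_{i=1}^r a_ie_i$ in a Jordan frame. This defines $a_+$, $a_-=(-a)_+$, $|a|$ and the 1-Lipschitz function $\lambda_{\min}(a)$. The cone $K$ is self-dual, $a_+$ is the projection of $a$ onto $K$, and each element of $K$ has exactly one square root in $K$.
- A frame gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$. The self-adjoint operator $L_a:b\mapsto a\circ b$ acts on $V_{ij}$ as multiplication by $(a_i+a_j)/2$. Hence $\|a\circ b\|\le\|a\|\|b\|$, and $\|a\circ b\|\ge\lambda_{\min}(a)\|b\|$ for $a\in K$.
- For $\beta\subseteq\{1,\dots,r\}$, the space $V_\beta=\bigoplus_{i,j\in\beta}V_{ij}$ is a subalgebra. The orthogonal projection $P_\beta$ onto it maps $K$ onto $K\cap V_\beta$. An element of $K$ that is orthogonal to all $e_i$ with $i\notin\beta$ lies in $V_\beta$.
- The operator $\exp(L_a)$ maps $K$ onto $K$.

The complementarity set is

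$$\Omega:=\{(y,z)\in K\times K\mid\langle y,z\rangle=0\}=\{(a_+,a_-)\mid a\in V\}.$$

Its elements satisfy $y\circ z=0$.

### 2.2 Stationary Points

Put $c:=(g,h,G,H)$ and $D:=\mathbb R^m_-\times\{0\}^p\times\Omega$. The feasible set of (1) is $X=\{x\mid c(x)\in D\}$.

**Definition 2.1.** A point $x^*\in X$ is *M-stationary* if $\nabla f(x^*)+c'(x^*)^T\lambda=0$ for some $\lambda\in N_D(c(x^*))$. It is *strongly stationary* if $\lambda$ can be taken from $\hat N_D(c(x^*))$.

These are the usual notions for scalar, semidefinite, and second-order cone complementarity [4, 11, 17]. The next lemma is known for these cones [4, 17], and the role of the Jordan product in it was observed for second-order cones in [18]. We include a proof for general $K$.

**Lemma 2.2.** *Let $(y,z)\in\Omega$, fix a common frame, and let $\beta=\{i\mid y_i=z_i=0\}$. The following are equivalent:*

*(a) $(u,v)\in\hat N_\Omega(y,z)$;*

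*(b) $u\circ y=v\circ z$ and $P_\beta u,\,P_\beta v\in-K$;*

*(c) $(u,v)=(\Delta\circ z-a,\ \Delta\circ y-b)$ for some $\Delta\in V$ and $a,b\in K\cap V_\beta$.*

*Proof.* Assume (a). For $d\in V$, the curve $s\mapsto(\exp(sL_d)y,\exp(-sL_d)z)$, $s\in\mathbb R$, lies in $\Omega$. Thus $\langle u,d\circ y\rangle=\langle v,d\circ z\rangle$ for all $d$, which is the equation in (b). For $k\in K$, the directions $(P_\beta k,0)$ and $(0,P_\beta k)$ are tangent to $\Omega$. This gives the two inclusions.

Assume (b). Put $a=-P_\beta u$, $b=-P_\beta v$, $P_\beta\Delta=0$, and

$$\Delta_{ij}=\frac{2(u_{ij}+v_{ij})}{y_i+y_j+z_i+z_j}\qquad\text{if }\{i,j\}\not\subseteq\beta.$$

The identities $(y_i+y_j)u_{ij}=(z_i+z_j)v_{ij}$ yield (c).

Assume (c). The function $(y',z')\mapsto\langle\Delta,y'\circ z'\rangle-\langle a,y'\rangle-\langle b,z'\rangle$ is nonpositive on $\Omega$. It vanishes at $(y,z)$ with gradient $(u,v)$, which proves (a). $\square$

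In (c), the operators $L_y$ and $L_z$ commute, are positive semidefinite, and vanish on $V_\beta$. Passing to limits, we get

$$\langle u,v\rangle\ge0\qquad\text{for all }(u,v)\in N_\Omega(y,z). \tag{2}$$

### 2.3 A Constraint Qualification

**Definition 2.3.** Let $x^*\in X$. A unit vector $\lambda$ is a *residual direction* at $x^*$ if there are $x^k\to x^*$, points $\pi^k\in D\setminus\{c(x^k)\}$ with $\pi^k\to c(x^*)$, and $\lambda^k\in\hat N_D(\pi^k)$ such that

$$\lambda^k\to\lambda\qquad\text{and}\qquad\frac{c(x^k)-\pi^k}{\|c(x^k)-\pi^k\|}\to\lambda .$$

The point $x^*$ is *normal* if $c'(x^*)^T\lambda\ne0$ for every residual direction $\lambda$.

This is a variant of the limit set criterion of Gfrerer [7] and of directional quasinormality [2]. Recall that the no nonzero abnormal multiplier constraint qualification (NNAMCQ) requires $c'(x^*)^T\lambda\neq0$ for all nonzero $\lambda\in N_D(c(x^*))$. For $K=\mathbb R^q_+$, MPEC-CPLD is the CPLD condition for the tightened program, in which the components of $G$ and $H$ that vanish at $x^*$ are equality constraints.

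**Lemma 2.4.** *NNAMCQ implies normality. For $K=\mathbb R^q_+$, so does MPEC-CPLD.*

*Proof.* Residual directions belong to $N_D(c(x^*))$, which gives the first claim.

Let $K=\mathbb R^q_+$, and let $\lambda$ be a residual direction with $c'(x^*)^T\lambda=0$. Its $g$-components are nonnegative. If $\lambda_j\ne0$, then $\lambda^k_j\neq0$ for large $k$, which forces $\pi^k_j=0$. Hence $c_j(x^*)=0$ and $\lambda_jc_j(x^k)>0$ for large $k$. So the tightened program violates quasinormality. Since CPLD implies quasinormality [1], MPEC-CPLD fails. $\square$

## 3 Regularization

### 3.1 Regularization by Kanzow and Schwartz

The NCP-function of [11] can be written as

$$\varphi(a,b)=\tfrac14\big((a+b)\circ|a+b|-(a-b)^2\big).$$

This formula makes sense in any Jordan algebra and equals $a\circ b$ when $a+b\in K$. The direct conic version of their relaxation is therefore

$$G(x)\in K,\qquad H(x)\in K,\qquad\varphi(G(x)-te,\,H(x)-te)\in-K. \tag{3}$$

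It already fails for $2\times2$ matrices, whose cone is isomorphic to the three-dimensional second-order cone.

**Example 3.1.** Take two symmetric $2\times 2$ matrices $G,H$ as the variables, so that $c$ is the identity. Let

$$A=\begin{pmatrix}-1&2\\2&23\end{pmatrix},\quad B=\begin{pmatrix}2&1\\1&-13\end{pmatrix},\quad U=\begin{pmatrix}4&1\\1&0\end{pmatrix},\quad W=\begin{pmatrix}-2&2\\2&0\end{pmatrix},$$

and $f(G,H)=-\langle U,G\rangle-\langle W,H\rangle$. The matrices $G_t=t(I+A/20)$, $H_t=t(I+B/20)$ and $A+B$ are positive definite, and $A\circ B=\operatorname{diag}(0,-297)$. So $(G_t,H_t)$ satisfies (3).

The multiplier $\Delta=\operatorname{diag}(40/t,0)$ is complementary to the last constraint, and

$$\Delta\circ(H_t-tI)=U,\qquad\Delta\circ(G_t-tI)=W.$$

Thus $(G_t,H_t)$ is a KKT point for every $t>0$. At the limit $(0,0)$, the only candidate multiplier is $(U,W)$, and $\langle U,W\rangle=-4$. By (2), the limit is not M-stationary. $\diamond$

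### 3.2 New Regularization

From now on, $t>0$ and $0<\varepsilon\le1/(144r)$. With auxiliary variables $y,z\in V$, define the residuals

$$u:=G(x)-y,\qquad v:=H(x)-z,\qquad w:=(g(x)_+,\,h(x),\,u,\,v)$$

and the functions

$$\chi:=\|(u-z/\varepsilon)_+\|^2+\|(v-y/\varepsilon)_+\|^2,\qquad \sigma:=\varepsilon^2t\,\Big(1-\frac{\chi}{36\,\varepsilon t^2}\Big)_+^2 .$$

The regularized program NLP$(t,\varepsilon)$ is

$$\begin{aligned}\min_{x,y,z}\ f(x)\quad\text{s.t.}\quad&\|w\|^2\le t^2,\\&y\circ z=\sigma^2e,\\&y+z\in K,\quad y+z^2\in K,\quad z+y^2\in K.\end{aligned} \tag{4}$$

Its constraint functions are continuously differentiable. Their evaluation requires only Jordan products and projections onto the convex cone $K$. We write $X(t,\varepsilon)$ for the set of all $x$ that have a *lift*, that is, a feasible point $(x,y,z)$ of (4).

Regard $\sigma$ as a function of $(G(x),H(x),y,z)$. Where $\sigma>0$, we have $\sqrt\chi<6\sqrt\varepsilon\,t$, and so $\|\nabla\chi\|\le2\sqrt\chi\cdot3/\varepsilon\le36t/\sqrt\varepsilon$. It follows that, everywhere,

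$$0\le\sigma\le\varepsilon^2t,\quad\|\nabla_{(y,z)}\sigma\|\le2\sqrt\varepsilon,\quad\|\nabla_x\sigma\|\le2\sqrt\varepsilon\,\|c'(x)\|,\quad|\partial_t\sigma|\le2\varepsilon^2. \tag{5}$$

For $a\in V$ and $s\ge0$, put

$$y_s(a):=\tfrac12\big(\sqrt{a^2+4s^2e}+a\big),\qquad z_s(a):=\tfrac12\big(\sqrt{a^2+4s^2e}-a\big).$$

Since $(y+z)^2=(y-z)^2+4\,y\circ z$, we have

$$y\circ z=s^2e,\quad y+z\in K\quad\Longleftrightarrow\quad y=y_s(y-z),\quad z=z_s(y-z). \tag{6}$$

In this case $y$ and $z$ share a frame, and their eigenvalues are nonnegative with $y_iz_i=s^2$. In particular, the last two constraints of (4) do not change the feasible set. They only supply multipliers.

We have $\|y_s(a)-a_+\|=\|z_s(a)-a_-\|\le\sqrt r\,s$. Hence, for $s\le\varepsilon^2t$,

$$\text{passing between }(a_+,a_-)\text{ and }(y_s(a),z_s(a))\text{ changes }\|w\|\text{ by at most }\varepsilon t/8\text{ and }\sqrt\chi\text{ by at most }\sqrt\varepsilon\,t. \tag{7}$$

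A feasible point is a *corner point* if $y+z$ is singular, which forces $\sigma=0$. It is *safe* if $\chi\le25\varepsilon t^2$. A safe point has $\sigma\ge\varepsilon^2t/11$, so it is not a corner point.

The next lemma shows that a large value of $\chi$ always allows an explicit improvement of $(y,z)$. It replaces the projection onto $\Omega$.

**Lemma 3.2.** *Fix $x$, and let $(y,z)\in\Omega$ satisfy $\|w\|^2\le\frac32t^2$ and $\chi>16\varepsilon t^2$. By symmetry, assume that the first term of $\chi$ is the larger one. Put*

$$d=\tfrac12(u-z/\varepsilon)_+,\qquad y'=(y+d-z)_+,\qquad z'=(y+d-z)_- .$$

*Then replacing $(y,z)$ by $(y',z')\in\Omega$ decreases $\|w\|^2$ by at least $\varepsilon t^2$.*

*Proof.* Let $\zeta=\langle d,z\rangle\ge0$ and $b=y+d-y'=z-z'$. Self-duality gives

$$\|b\|^2=\langle y+d-y',\,z-z'\rangle\le\langle y+d,z\rangle=\zeta .$$

Moreover, $\langle u,d\rangle=2\|d\|^2+\zeta/\varepsilon$ and $4\|d\|^2>8\varepsilon t^2$. The change in $\|w\|^2$ is

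$$\begin{aligned}-2\langle u,d\rangle+2\langle u+v,b\rangle+\|d-b\|^2+\|b\|^2&\le-2\|d\|^2-\frac{2\zeta}\varepsilon+2\sqrt2\,\|w\|\sqrt\zeta+3\zeta\\&\le-2\|d\|^2+2\varepsilon\|w\|^2\ \le\ -\varepsilon t^2 .\end{aligned}$$

In the second step we used $3\le1/\varepsilon$ and maximized over $\zeta$. $\square$

**Proposition 3.3.**

*(a) The relaxed set satisfies*

$$\{x\mid\operatorname{dist}(c(x),D)\le(1-\varepsilon/8)t\}\subseteq X(t,\varepsilon)\subseteq\{x\mid\operatorname{dist}(c(x),D)\le(1+\varepsilon/8)t\}.$$

*In particular, $X\subseteq\operatorname{int}X(t,\varepsilon)$ and $\bigcap_{t>0}X(t,\varepsilon)=X$.*

*(b) If $(x,y,z)$ is feasible but not safe, then every $x'$ with $\|c(x')-c(x)\|\le\varepsilon t/4$ has a safe lift. In particular, every point of $X(t,\varepsilon)$ has a safe lift.*

*Proof.* We first show that $x$ has a safe lift whenever some $(y,z)\in\Omega$ gives $\|w\|\le(1-\varepsilon/8)t$. After at most $1/\varepsilon$ applications of Lemma 3.2, we may assume $\chi\le16\varepsilon t^2$. Put $a=y-z$. By (5) and the intermediate value theorem, some $s\in[0,\varepsilon^2t]$ solves $s=\sigma(x,y_s(a),z_s(a))$. By (6) and (7), the point $(x,y_s(a),z_s(a))$ is feasible and safe.

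Since $\operatorname{dist}(c(x),D)=\min_{(y,z)\in\Omega}\|w\|$, this proves the first inclusion in (a). The second follows from (6) and (7).

For (b), pass to $((y-z)_+,(y-z)_-)\in\Omega$. By (7), we then have $\chi>16\varepsilon t^2$ and $\|w\|\le(1+\varepsilon/8)t$. One application of Lemma 3.2 gives

$$\|w\|^2\le\big((1+\varepsilon/8)^2-\varepsilon\big)t^2\le(1-3\varepsilon/8)^2t^2 .$$

Replacing $x$ by $x'$ leaves $\|w\|\le(1-\varepsilon/8)t$, so the first paragraph applies. $\square$

**Remark 3.4.** (a) For one scalar pair, the relaxed set is close to the Euclidean $t$-neighbourhood of the two half-axes. This is the combined relaxation of [11, Remark 3.3(b)] with its outer corner rounded.

(b) Neither constant choice of $\sigma$ serves our purpose. With $\sigma\equiv0$, the equation in (4) is degenerate whenever $(y,z)$ is not strictly complementary, which is the original difficulty. With a constant $\sigma>0$ tending to zero with $t$, the problem $\min-x_1-x_2$ s.t. $0\le x_1\perp x_2\ge0$ has KKT points on the diagonal. Their limit, the origin, is not M-stationary.

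## 4 Convergence Properties

### 4.1 Convergence to M- and Strongly Stationary Points

At a feasible point, let $\beta=\{i\mid y_i=z_i=0\}$. The three cone constraints in (4) have their zero eigenvalues exactly on $\beta$. Their multipliers $A_0,A_1,A_2$ therefore range over $K\cap V_\beta$, and $y\circ A_j=z\circ A_j=0$. Put $a=A_0+A_1$ and $b=A_0+A_2$. The KKT conditions of (4) then read

$$\begin{aligned}\nabla f(x)+\delta\,c'(x)^Tw-\theta\nabla_x\sigma&=0,\\ \delta u-\Delta\circ z+a+\theta\nabla_y\sigma&=0,\\ \delta v-\Delta\circ y+b+\theta\nabla_z\sigma&=0,\end{aligned} \tag{8}$$

together with $\delta(\|w\|-t)=0$ and

$$\delta\ge0,\qquad\Delta\in V,\qquad\theta=2\sigma\langle\Delta,e\rangle,\qquad a,b\in K,\qquad\langle a+b,\,y+z\rangle=0. \tag{9}$$

**Definition 4.1.** Let $0\le\eta\le1/8$ and $\ell:=\lambda_{\min}(y+z)$. We call $(x,y,z)$ an *$\eta$-KKT point* of NLP$(t,\varepsilon)$ if

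$$\ell\ge0,\qquad\|y\circ z-\sigma^2e\|\le\eta\min\{\ell,t\}^2,\qquad\|w\|\le(1+\eta)t,$$

and there are multipliers as in (9) such that $\delta\,\big|\|w\|-t\big|\le\eta$ and each left-hand side in (8) has norm at most $\eta$.

The $0$-KKT points are exactly the KKT points. The following estimate is the core of the analysis. It says that $\delta(u,v)$ is almost a regular normal to $\Omega$ at a point very close to $(y,z)$.

**Lemma 4.2.** *At an $\eta$-KKT point, put $\tau=\delta t$ and $\kappa=\varepsilon^{1/(2r+2)}$. Then:*

*(a) $|\theta|\le2\sqrt r\,(6\tau+4\eta)$. If $\ell>0$, then also $\ell\|\Delta\|\le6\tau+4\eta$.*

*(b) There are $(y^\circ,z^\circ)\in\Omega$ and $\nu\in\hat N_\Omega(y^\circ,z^\circ)$ with*

$$\|(y,z)-(y^\circ,z^\circ)\|\le C(\eta+\varepsilon)t,\qquad\|\delta(u,v)-\nu\|\le C\big((\kappa+\eta)\tau+\eta\big).$$

*Proof.* Suppose first that $\ell=0$. Then $y\circ z=\sigma^2e$ holds exactly, so (6) gives $\sigma=0$ and $(y,z)\in\Omega$. Hence $\theta=0$. By Lemma 2.2, we may take $(y^\circ,z^\circ)=(y,z)$ and $\nu=(\Delta\circ z-a,\Delta\circ y-b)$.

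Now let $\ell>0$, so that $a=b=0$.

*Step 1: restoring the equation.* Put $\hat y=y_\sigma(y-z)$ and $\hat z=z_\sigma(y-z)$, where $\sigma$ is evaluated at $(x,y,z)$. Then $d:=\hat y-y=\hat z-z$. For $S=y+z$ and $\hat S=\hat y+\hat z$, we have

$$(S-\hat S)\circ(S+\hat S)=4(y\circ z-\sigma^2e).$$

Since $\lambda_{\min}(S+\hat S)\ge\ell$ and $\lambda_{\min}(\hat S)\ge2\sigma$, it follows that

$$\|d\|\le2\eta\min\{\ell,t\},\qquad\ell/2\le\lambda_{\min}(\hat S)\le3\ell/2,\qquad\sigma\le\ell. \tag{10}$$

*Step 2: bounding the multipliers.* Let $\Lambda=\|\Delta\circ S\|\ge\ell\|\Delta\|$. By (10), $|\theta|\le2\sigma\sqrt r\,\|\Delta\|\le2\sqrt r\Lambda$. Adding the last two relations of (8) and using (5), we get

$$\Lambda\le3\tau+2\eta+3\sqrt\varepsilon\,|\theta|\le3\tau+2\eta+\Lambda/2 .$$

Thus $\Lambda\le6\tau+4\eta$, which proves (a). We also have $\|\Delta\circ d\|\le2\eta\Lambda$, and therefore

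$$\|\Delta\circ\hat S\|\le2\Lambda,\qquad\|\delta(u,v)-(\Delta\circ\hat z,\Delta\circ\hat y)\|\le C\big((\sqrt\varepsilon+\eta)\tau+\eta\big). \tag{11}$$

If $\sigma=0$, then $(\hat y,\hat z)\in\Omega$, and (b) follows from (10), (11) and Lemma 2.2. So assume $\sigma>0$, which means $\sqrt\chi<6\sqrt\varepsilon\,t$.

*Step 3: a spectral gap.* Work in the common frame of $\hat y$ and $\hat z$. The $r+1$ intervals

$$(\varepsilon^2t\kappa^{-j},\ \varepsilon^2t\kappa^{-j-1}],\qquad j=0,\dots,r,$$

are disjoint. One of them, say $(s,s/\kappa]$, contains none of the $r$ numbers $\max\{\hat y_i,\hat z_i\}$. Note that $\sigma\le s\le\varepsilon^{3/2}t$.

Obtain $y^\circ,z^\circ$ from $\hat y,\hat z$ by setting all eigenvalues that are at most $s$ to zero. Since $\min\{\hat y_i,\hat z_i\}\le\sigma\le s$, we have $(y^\circ,z^\circ)\in\Omega$, and the first estimate in (b) holds. The common zero eigenvalues are indexed by $\beta=\{i\mid\max\{\hat y_i,\hat z_i\}\le s\}$. By Lemma 2.2,

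$$\nu=(\nu_1,\nu_2):=\big(\Delta\circ z^\circ-\delta(P_\beta u)_-,\ \ \Delta\circ y^\circ-\delta(P_\beta v)_-\big)\in\hat N_\Omega(y^\circ,z^\circ).$$

We estimate $\delta u-\nu_1$. The other component is symmetric.

*Step 4: the components outside $V_\beta$.* Let $\{i,j\}\not\subseteq\beta$. On $V_{ij}$, the operator $L_{\hat z-z^\circ}$ is multiplication by a number in $[0,s]$, whereas $L_{\hat S}$ is multiplication by a number that is at least $s/(2\kappa)$. Consequently,

$$\|(I-P_\beta)(\Delta\circ(\hat z-z^\circ))\|\le2\kappa\|\Delta\circ\hat S\|\le4\kappa\Lambda .$$

Together with (11) and $\sqrt\varepsilon\le\kappa$, this gives the required bound for $(I-P_\beta)(\delta u-\nu_1)$.

*Step 5: the component in $V_\beta$.* Let $\beta\neq\emptyset$. Then $\lambda_{\min}(\hat S)\le2s$, so (10) yields $\|d\|\le\ell/4\le s$. Hence $\|P_\beta z\|\le(\sqrt r+1)s$.

The projection $P_\beta$ is nonexpansive and maps $-K$ into itself. Therefore

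$$\|(P_\beta u)_+\|=\operatorname{dist}(P_\beta u,-K)\le\|(u-z/\varepsilon)_+\|+\|P_\beta z\|/\varepsilon\le C\sqrt\varepsilon\,t .$$

Since $P_\beta(\Delta\circ z^\circ)=0$, we have $P_\beta(\delta u-\nu_1)=\delta(P_\beta u)_+$. Its norm is at most $C\sqrt\varepsilon\,\tau$, which completes the proof. $\square$

We now state the main result. It requires no relation between the speeds of the three parameters.

**Theorem 4.3.** *Let $t_k,\varepsilon_k,\eta_k\to0$, and let $(x^k,y^k,z^k)$ be $\eta_k$-KKT points of NLP$(t_k,\varepsilon_k)$ with $x^k\to x^*$. Then $x^*$ is feasible for (1). If $x^*$ is normal, then it is M-stationary.*

*Proof.* Take $(y^{\circ k},z^{\circ k})$ and $\nu^k$ from Lemma 4.2, and put

$$\pi^k=\big(\min\{g(x^k),0\},\,0,\,y^{\circ k},\,z^{\circ k}\big)\in D .$$

Then $c(x^k)-\pi^k=w^k+o(t_k)\to0$, so $x^*\in X$. The first relation of (8), together with (5) and Lemma 4.2(a), gives

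$$\nabla f(x^k)+\tau_k\,c'(x^k)^T(w^k/t_k)=o(1+\tau_k). \tag{12}$$

If $\tau_k\to0$ along a subsequence, then $\nabla f(x^*)=0$ and we are done.

Otherwise $\tau_k$ is eventually bounded away from zero. The inequality $\tau_k\big|\|w^k\|/t_k-1\big|\le\eta_k$ shows that $\|w^k\|/t_k\to1$. Along a subsequence, $w^k/t_k$ converges to a unit vector $\lambda$. By Lemma 4.2(b),

$$\lambda^k:=\big(g(x^k)_+/t_k,\ h(x^k)/t_k,\ \nu^k/\tau_k\big)\in\hat N_D(\pi^k)$$

also converges to $\lambda$. So $\lambda$ is a residual direction, and in particular $\lambda\in N_D(c(x^*))$. Dividing (12) by $\tau_k$ gives

$$\nabla f(x^k)/\tau_k\to-c'(x^*)^T\lambda. \tag{13}$$

By normality, the right-hand side is nonzero. Hence $\tau_k$ is bounded, and any of its accumulation points $\tau^*$ satisfies $\nabla f(x^*)+c'(x^*)^T(\tau^*\lambda)=0$. $\square$

As in [11], a nondegeneracy condition on the sequence gives more.

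**Theorem 4.4.** *In Theorem 4.3, let $x^*$ be normal, and let all points be exact KKT points with $\sigma>0$. Suppose that those ordered eigenvalues of $y^k+z^k$ which tend to zero are $o(\varepsilon_kt_k)$. Then $x^*$ is strongly stationary.*

*Proof.* We may assume $\nabla f(x^*)\neq0$. Let $\lambda_G,\lambda_H$ be the last two components of the vector $\lambda$ above. The equation in Lemma 2.2(b) passes to the limit, so $\lambda_G\circ G(x^*)=\lambda_H\circ H(x^*)$.

Let $P^k$ be the projection $P_\beta$ for the eigenvalues of $y^k+z^k$ that tend to zero. These are separated from the other eigenvalues. Hence $P^k$ converges to the projection $P$ for the zero eigenvalues of $G(x^*)+H(x^*)$. As in Step 5,

$$\|(P^ku^k)_+\|\le6\sqrt{\varepsilon_k}\,t_k+\|P^kz^k\|/\varepsilon_k=o(t_k).$$

So $P\lambda_G\in-K$, and likewise $P\lambda_H\in-K$. Lemma 2.2 gives $\lambda\in\hat N_D(c(x^*))$. $\square$

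### 4.2 Existence of Multipliers

Theorem 4.3 is useful only if KKT points exist. Call a feasible point of (4) *abnormal* if it satisfies the KKT conditions for the objective $f=0$ with $\delta>0$. We show that abnormal points are the only obstruction, and then we exclude them.

**Theorem 4.5.** *Let $(x,y,z)$ be feasible for NLP$(t,\varepsilon)$ and not abnormal.*

*(a) If it is not a corner point, then the three cone constraints are inactive and the remaining constraints satisfy standard LICQ. This applies to every safe point.*

*(b) If it is a local minimizer, then it is a KKT point.*

*Proof.* (a) By (6), the three cone constraints hold strictly. Suppose that a linear combination of the active gradients vanishes, with coefficients $(\delta,\Delta)$. If $\delta\ne0$, then division by $\delta$ shows that the point is abnormal. Hence $\delta=0$. Lemma 4.2(a), applied with $f=0$ and $\tau=\eta=0$, gives $\Delta=0$.

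(b) By (a), only corner points need attention. There $\sigma=0$, and $\nabla\sigma=0$ because $\sigma\ge0$.

Let $\xi\in\mathbb R^n$ and $d\in T_\Omega(y,z)$. Choose $s_j\downarrow0$ and $(y^j,z^j)=(y,z)+s_jd+o(s_j)$ in $\Omega$. Put $x^j=x+s_j\xi$ and $a^j=y^j-z^j$. Uniformly for $s\in[0,s_j]$, we have

$$\sigma(x^j,y_s(a^j),z_s(a^j))=o(s_j).$$

For large $j$, the intermediate value theorem therefore gives a solution $s=o(s_j)$ of $s=\sigma(x^j,y_s(a^j),z_s(a^j))$. This yields points $(x,y,z)+s_j(\xi,d)+o(s_j)$ that satisfy all constraints of (4), except possibly the first. Local optimality now implies

$$\nabla f(x)^T\xi\ge0\quad\text{whenever}\quad\|w\|<t\ \text{ or }\ \langle w,c'(x)\xi\rangle<\langle(u,v),d\rangle. \tag{14}$$

If $\nabla f(x)=0$, zero multipliers suffice. Otherwise (14) forces $\|w\|=t$. It also forces $(u,v)\in\hat N_\Omega(y,z)$: if some $d$ had $\langle(u,v),d\rangle>0$, then large multiples of $d$ would make every $\xi$ admissible in (14).

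By Lemma 2.2, the last two equations of (8) are thus solvable for every $\delta\ge0$, with $\theta=0$. Since the point is not abnormal, $c'(x)^Tw\ne0$. Taking $d=0$ in (14) gives $\nabla f(x)=-\delta c'(x)^Tw$ for some $\delta\ge0$. $\square$

**Theorem 4.6.**

*(a) If $x^*\in X$ is normal, there are a neighbourhood $U$ of $x^*$ and $\bar t>0$ such that, for $t,\varepsilon\le\bar t$, NLP$(t,\varepsilon)$ has no abnormal point with $x\in U$.*

*(b) Let $c$ be semialgebraic or, more generally, definable in an o-minimal expansion of the real field. Then, for each $\varepsilon$, there are only finitely many $t>0$ for which NLP$(t,\varepsilon)$ has an abnormal point. No constraint qualification is needed.*

*Proof.* (a) Otherwise there are abnormal points with $x^k\to x^*$ and $t_k,\varepsilon_k\to0$. Scale their multipliers so that $\tau_k=1$. The proof of Theorem 4.3, applied with $f=0$, produces a residual direction $\lambda$. By (13), $c'(x^*)^T\lambda=0$, which contradicts normality.

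(b) The set of exceptional $t$ is definable. If it is infinite, it contains an interval. By definable choice and the piecewise differentiability of definable functions of one variable [3], there is a $C^1$ curve $\omega(t)=(x(t),y(t),z(t))$ of abnormal points on a smaller open interval.

Fix $t$ in this interval, and take multipliers with $\delta=1$. Then (8) says that

$$\nabla_{(x,y,z)}\Big(\tfrac12\|w\|^2+\langle\Delta,\,y\circ z-\sigma^2e\rangle\Big)=(0,a,b).$$

The function $s\mapsto\langle a,y(s)\rangle+\langle b,z(s)\rangle$ is nonnegative and vanishes at $s=t$. So $(0,a,b)$ is orthogonal to $\omega'(t)$.

Along the curve, with $\Delta$ held fixed, the expression in parentheses equals $t^2/2$. Differentiation leaves only the explicit dependence of $\sigma$ on $t$, and gives

$$t=-\theta\,\partial_t\sigma .$$

By (5) and Lemma 4.2(a), the right-hand side has modulus at most $24\sqrt r\,\varepsilon^2t<t$. This is a contradiction. $\square$

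**Corollary 4.7.** *Let $x^*$ be a normal strict local minimizer of (1), and let $t_k,\varepsilon_k\to0$. For large $k$, NLP$(t_k,\varepsilon_k)$ has a safe local minimizer $(x^k,y^k,z^k)$ that is a KKT point satisfying standard LICQ, and $x^k\to x^*$.*

*Proof.* Let $B$ be a closed ball around $x^*$ such that $x^*$ is the only minimizer of $f$ on $X\cap B$. The set $X(t_k,\varepsilon_k)\cap B$ is compact and contains $x^*$. Let $x^k$ minimize $f$ on it. By Proposition 3.3(a), every accumulation point of $\{x^k\}$ lies in $X\cap B$ and has value at most $f(x^*)$. So $x^k\to x^*$.

For large $k$, every lift of $x^k$ is a local minimizer of (4). Choose a safe one by Proposition 3.3(b), and apply Theorems 4.5 and 4.6(a). $\square$

The scheme of [11] does not have this property under MPEC-CPLD. A failure of the following kind is also noted in [13].

**Example 4.8.** Consider the standard test problem

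$$\min x_1+x_2-x_3\quad\text{s.t.}\quad x_3\le4x_1,\quad x_3\le4x_2,\quad0\le x_1\perp x_2\ge0 .$$

The origin is its unique solution. The constraints are affine, so MPEC-CPLD holds and Corollary 4.7 applies.

At a KKT point of the relaxation in [11], the two inequalities have multipliers with $\lambda_1+\lambda_2=1$. The aggregated multipliers of $x_1$ and $x_2$ are $1-4\lambda_1$ and $1-4\lambda_2$, and they sum to $-2$. By symmetry, let the second be negative. In that scheme, this requires $x_1>x_2=t$ and $1-4\lambda_1=0$. Then $\lambda_1,\lambda_2>0$, which forces $x_1=x_2$. So that relaxation has no KKT point for any $t>0$. $\diamond$

### 4.3 Computing Approximate KKT Points

The feasibility tolerance in Definition 4.1 tends to zero near corner points. We show that an inner solver never has to work there.

Fix $t$, $\varepsilon$ and $\eta>0$. An *inner routine* starts from a safe point and returns a feasible point, with no larger objective value, that is either $\eta$-KKT or not safe.

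In the absence of abnormal points, such a routine is obtained from any feasible descent method whose iterates are bounded and whose accumulation points are KKT points wherever LICQ holds. Indeed, if all iterates are safe, then an accumulation point is safe and satisfies LICQ by Theorem 4.5(a). It is therefore a KKT point, and nearby iterates are $\eta$-KKT points.

**Proposition 4.9.** *Suppose that a safe point $(x^0,y^0,z^0)$ is given and that $\mathcal L=\{x\in X(t,\varepsilon)\mid f(x)\le f(x^0)\}$ is bounded. Then finitely many calls of an inner routine produce an $\eta$-KKT point.*

*Proof.* Choose $\rho>0$ such that $x\in\mathcal L$ and $\|x'-x\|\le\rho$ imply

$$\|c(x')-c(x)\|\le\varepsilon t/4,\qquad\|\nabla f(x')-\nabla f(x)\|\le\eta/2 .$$

Suppose that a call returns a point that is not safe. If $\|\nabla f(x)\|\le\eta$, it is an $\eta$-KKT point with zero multipliers. Otherwise put

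$$x'=x-\rho\,\nabla f(x)/\|\nabla f(x)\|,$$

and restart from the safe lift of $x'$ constructed in Proposition 3.3(b). Each restart decreases $f$ by at least $\rho\eta/2$, and $f$ is bounded on $\mathcal L$. $\square$

A restart costs $O(1/\varepsilon)$ spectral decompositions and the solution of one scalar equation. It does not project onto $\Omega$.

## 5 Final Remarks

The M-stationarity theorem of [11] extends to every symmetric cone, although the regularization used there does not. With a smoothing parameter that depends on the point, one weak constraint qualification gives both the stationarity of the limits and the existence of the points that approach them.

The method has costs. It introduces $2\dim V$ auxiliary variables, it also relaxes $g$ and $h$, and corner points remain in the feasible set. Like other relaxation methods, it presupposes that feasible points of the subproblems can be found. The exponent $1/(2r+2)$ in Lemma 4.2 comes from the spectral gap argument, and we do not know whether it can be made independent of the rank. We have not tested the method numerically.
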